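# A Water-Filling Law for Observer-Based Average Consensus with Differential Privacy at All Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when, and how fast, identical linear agents can reach exact average consensus while keeping $\epsilon$-differentially private every output deviation that starts at an arbitrary time. The agents are disturbance-free, stabilizable and detectable, and their graph is connected and undirected. A protected deviation starting at $k_0$ is bounded by $mh(k-k_0)$, where $h$ is positive, nonincreasing and decays at least polynomially. Protocols may be nonlinear and time-varying, with random messages and with inputs determined by outputs and messages. Almost sure or mean square average consensus is shown to be attainable if and only if $\rho(A)\le1$. When $\rho(A)=1$ and $A$ has $\nu$ eigenvalues on the unit circle, let $r(k)$ solve
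$$\sum_{j\ge0}\ln^+\frac{mh(j)}{r(k)}=\frac{\epsilon k}{\nu}.$$
No private protocol has almost sure error $o(r(k))$, and an explicit voting observer attains $r(k)^{1-o(1)}$. For $h(k)=\alpha^k$, the optimal error is therefore $\exp\big(-(1+o(1))\sqrt{2\epsilon k\ln(1/\alpha)/\nu}\big)$. Linear observers with Laplace noise cannot even make the error summable. The optimal mean square error is $r(k)^{\Theta(1)}$.

## I. Introduction

Agents in a multi-agent system (MAS) reach consensus by exchanging information about their measurements. These messages can expose what happens to an agent along the way, such as a detour of a vehicle or a transient load on a generator. Such an event may occur at any time. A privacy guarantee for the whole process must therefore protect late events as well as early ones.

This requirement conflicts with accuracy. With constant observer and control gains, persistent noise prevents convergence, while decaying noise leaves late events exposed. Zong, Wang, Wang and Zhang [1] asked whether general linear agents can have whole-process privacy and consensus together. They introduced an adjacency relation with a general deviation profile and an arbitrary onset time.

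This paper answers that question for exact average consensus. It identifies the agents for which the two goals are compatible, and finds the optimal almost sure convergence exponent for every nonincreasing profile with at least polynomial decay.

### A. State of the Art

Most work on private consensus protects initial states. In that setting, exact average consensus is incompatible with differential privacy [2], [3]. Recent work treats initial histories under communication delays [4].

Privacy of signals was developed by Le Ny and Pappas [5]. Le Ny [6] and McGlinchey and Mason [7] designed observers that protect geometrically decaying deviations with an arbitrary onset. Their noise is persistent, so the error does not vanish. The $w$-event privacy of Kellaris et al. [8] protects any window of fixed length. Wang [9] obtained exact private tracking when adjacent signals approach each other on a schedule fixed in absolute time. Ma et al. [10] found that exact unbiased convergence conflicts with a bounded budget for their protocol, which relies on channel noise.

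The closest work is [1]. It adds decaying Laplace noise to full-order and reduced-order observers, and obtains exponential agreement. Its privacy theorem is stated for every onset time, but its argument covers onset zero only (Remark 1). To our knowledge, neither the feasibility nor the optimal rate of the problem with arbitrary onset was known.

**Table I. Related results.**

| Reference | Protected data | Onset | Accuracy |
|---|---|---|---|
| [2], [3] | initial states | zero | exact average impossible |
| [6], [7] | outputs, geometric profile | arbitrary | nonvanishing error |
| [9] | reference signals | fixed schedule | exact tracking |
| [1] | outputs, general profile | zero (Remark 1) | agreement |
| This paper | outputs, nonincreasing profile | arbitrary | exact average, optimal almost sure exponent |

Several ideas used below come from elsewhere. The lower bounds combine packing [11] with the volume argument of data-rate theorems [12]. They also use the fact that pure privacy survives adaptively chosen inputs [13]. The observer uses a variant of the exponential mechanism [14] and shifted grids, in the spirit of [15]. Successive refinement has been used in private optimization [16] and private quantized control [17].

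### B. Contributions

The following results concern disturbance-free agents and the protocols of Definition 1, under Assumptions 1 and 2.

- **Feasibility.** For every $\epsilon>0$, private average consensus is attainable if and only if $\rho(A)\le1$ (Theorem 7).
- **Optimal rate.** If $\rho(A)=1$, the optimal almost sure error is $r(k)^{1+o(1)}$ (Theorem 5). The exponent depends on the agent only through $\nu$, and does not depend on the graph. Exponential convergence is impossible. The mean square exponent is determined up to a constant factor (Theorem 6).
- **A barrier for Laplace noise.** If $\rho(A)=1$, linear observers with Laplace noise cannot achieve error $O(k^{-1-\delta})$ for any $\delta>0$, even with adaptive gains and noise scales (Theorem 3).
- **An optimal observer.** A nonlinear voting observer attains the optimal exponent. It is designed independently of the feedback gain.

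The intuition is as follows. Suppose the agents agree to within $e^{-s}$, and the profile $mh$ stays above $e^{-s}$ for $W(s)$ steps. One protected deviation can then erase their disagreement for $W(s)$ steps. Hence only $\epsilon/W(s)$ nats can be learned per step, and these must be shared among $\nu$ coordinates. Integrating $\nu\,ds=\epsilon\,dk/W(s)$ gives the law.

### C. Outline and Notations

Section II formulates the problem. Section III proves the lower bounds, and Section IV constructs the protocols. Section V gives examples, and Section VI concludes.

Notations: $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Euclidean, $1$- and maximum norms. The spectral radius is $\rho(\cdot)$. We write $[x]^+=\max(x,0)$ and $\ln^+x=[\ln x]^+$. The letter $c$ denotes positive constants that may change between lines. "Almost every initial state" refers to Lebesgue measure on $\mathbb R^{Nn}$.

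## II. Preliminaries and Problem Formulation

Consider $N\ge2$ agents on a connected undirected graph with weights $a_{ij}\in\{0,1\}$ and Laplacian $L_G$. Their dynamics are
$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad y_i(k)=Cx_i(k),\qquad x_i(k)\in\mathbb R^n. \tag{1}$$

**Assumption 1.** $(A,B)$ is stabilizable and $(A,C)$ is detectable.

**Definition 1 (Protocol).** At time $k$, Agent $i$ reads $y_i(k)$ and broadcasts a random message $\theta_i(k)$ in a standard Borel space. Given the past, the agents draw their messages independently. The law of $\theta_i(k)$ depends on $y_i(0),\dots,y_i(k)$ and on the earlier messages sent or received by Agent $i$. It has a jointly measurable density $p_{i,k}$ with respect to a probability kernel that depends on those messages only. The input $u_i(k)$ is a measurable function of the outputs and messages available to Agent $i$ up to time $k$.

For an arbitrary output sequence $y$, the likelihood of a transcript $\theta$ up to time $T$ is
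$$\mathcal L_T(\theta\,\|\,y)=\prod_{k=0}^T\prod_{i=1}^Np_{i,k}.$$

**Definition 2 (Adjacency [1]).** Fix $m>0$ and a profile $h$, with $h(k)=0$ for $k<0$. Two output sequences $y,y'$ are adjacent if they differ for only one agent $i_0$ and, for some onset $k_0\ge0$,
$$\|y_{i_0}(k)-y'_{i_0}(k)\|_1\le mh(k-k_0)\quad\text{for all }k.$$

**Assumption 2.** On $k\ge0$, the profile $h$ is positive and nonincreasing, and $h(k)=O(k^{-\beta})$ for some $\beta>0$.

Every summable, positive, nonincreasing profile satisfies this assumption. Slower profiles are considered in Corollary 2.

**Definition 3 ($\epsilon$-differential privacy).** A protocol is $\epsilon$-private if
$$\mathcal L_T(\theta\,\|\,y)\le e^\epsilon\mathcal L_T(\theta\,\|\,y')$$
for all $T$, all $\theta$ and all adjacent $y,y'$.

This is the likelihood form used in the proofs of [1]. It implies the usual inequality for every measurable set of infinite transcripts. For countable alphabets, the two forms are equivalent.

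**Definition 4 (Average consensus).** Let $\bar x(0)=N^{-1}\sum_ix_i(0)$ and
$$e(k)=\max_i\|x_i(k)-A^k\bar x(0)\|.$$
A protocol achieves almost sure average consensus if $e(k)\to0$ almost surely for all initial states. It achieves mean square average consensus if $E\,e(k)^2\to0$ for all initial states.

**Remark 1.** In the full-order protocol of [1], a deviation confined to time $k_0$ can move the observer state at time $k_0+1$ by $\|L\|_1mh(0)$, where $L$ is the observer gain. With Laplace scale $b(k)$, the privacy loss is therefore at least $\|L\|_1mh(0)/b(k_0+1)$. This is unbounded in $k_0$ if $L\ne0$ and $b(k)\to0$. The sensitivity estimate in the proof of [1, Theorem 3] replaces $k_0$ by zero in its last inequality, so the resulting bound applies to onset zero.

**Remark 2.** Agreement alone is easy to achieve privately, since each agent can stabilize itself in silence. Definition 4 therefore requires the dynamic average, which is the goal listed in [1, Table 1]. Definition 2 protects transient deviations. It does not hide the persistent free motion of an agent, which exact averaging reveals to anyone who knows the transcript and the other initial states.

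When $\rho(A)=1$, write $\mathbb R^n=X_c\oplus X_s$ for the spectral subspaces of the eigenvalues on and inside the unit circle. Let $\nu=\dim X_c$, and define
$$W(s)=\#\{j\ge0:mh(j)\ge e^{-s}\},\qquad \Phi(s)=\sum_{j\ge0}[s+\ln(mh(j))]^+.$$
The function $\Phi$ is convex, with right derivative $W$.

**Definition 5 (Water level).** For real $t\ge0$, let $S(t)\ge-\ln(mh(0))$ solve $\Phi(S(t))=\epsilon t/\nu$. The water level is $r(t)=e^{-S(t)}$.

This is the reverse water-filling equation in the abstract. Since $W(s)\to\infty$ and $W(s)=O(e^{s/\beta})$, the function $S$ increases to infinity, and
$$S(k+1)-S(k)\to0,\qquad r(k)=O(k^{-\beta}). \tag{2}$$

## III. Limits of Differentially Private Consensus

Throughout this section, the protocol is $\epsilon$-private.

### A. An information inequality

Let $D_T$ be the least number of onsets $k_1,k_2,\dots$, with repetition allowed, such that
$$\|y_1(k)-y_2(k)\|_1\le\sum_jmh(k-k_j),\qquad 0\le k\le T. \tag{3}$$
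The next lemma bounds the attainable accuracy in terms of $D_T$.

**Lemma 1.** Let $X\ne\{0\}$ be a subspace of $\mathbb R^n$. Fix initial states, and let $\mathbb P_\xi$ be the closed-loop law after $\xi\in X$ is added to $x_1(0)$. For all $T$, all real $J$ and all $\delta_0,\dots,\delta_T\in(0,\infty]$,
$$\int_X\mathbb P_\xi\{D_T\le J,\ e(k)\le\delta_k\ \forall k\le T\}\,d\xi\le e^{\epsilon J}\operatorname{vol}\{z\in X:\|A^kz\|\le2N\delta_k\ \forall k\le T\}. \tag{4}$$

*Proof.* Given $\xi$ and the transcript $\theta$, all states and outputs are determined recursively. The output $y(k)$ depends only on $\xi$ and on messages sent before time $k$. Hence the closed-loop transcript has density $\mathcal L_T(\theta\,\|\,y(\xi,\theta))$. For fixed $\theta$, the trajectories of Agents $2,\dots,N$ do not depend on $\xi$.

Now feed the outputs of Agent 2 to the message rule of Agent 1:
$$q(\theta)=\mathcal L_T\big(\theta\,\|\,(y_2,y_2,y_3,\dots,y_N)\big).$$
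This function does not depend on $\xi$. The substituted outputs depend causally on $\theta$, so integrating the messages in reverse time order shows that $q$ is a probability density.

If $D_T\le J$, split $y_1(k)-y_2(k)$ in proportion to the summands in (3). This joins the two output sequences by $D_T$ adjacent steps. Thus
$$\mathcal L_T(\theta\,\|\,y(\xi,\theta))\le e^{\epsilon J}q(\theta). \tag{5}$$

Suppose that $\xi$ and $\xi'$ both satisfy the error bounds for the same $\theta$. They share the trajectory $x_2$, so $\|A^k(\xi-\xi')\|\le2N\delta_k$. The set of such $\xi$ therefore lies in a translate of the set on the right of (4). Integrate (5) first over this set and then over $\theta$. ∎

**Lemma 2.** Let $\rho(A)=1$, and let $J_T$ be a deterministic sequence. For almost every initial state,
$$\mathbb P\Big\{\sup_T(D_T-J_T)<\infty\ \text{ and }\ e(T)e^{\epsilon J_T/\nu}\to0\Big\}=0.$$

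*Proof.* The map $A$ preserves volume on $X_c$. For $R,\delta>0$, Lemma 1 gives
$$\int_{X_c}\mathbb P_\xi\{D_T\le J_T+R,\ e(T)\le\delta e^{-\epsilon J_T/\nu}\}\,d\xi\le ce^{\epsilon R}\delta^\nu.$$
By Fatou's lemma, the same bound holds for the event that $\sup_T(D_T-J_T)\le R$ and $e(T)e^{\epsilon J_T/\nu}\to0$. Let $\delta\to0$ and then $R\to\infty$. The fixed initial states were arbitrary, so Fubini's theorem finishes the proof. ∎

### B. Unstable agents

**Theorem 1.** Under Assumption 2, if $\rho(A)>1$, no $\epsilon$-private protocol achieves almost sure or mean square average consensus.

*Proof.* Let $X$ be the spectral subspace of the eigenvalues outside the unit circle, and let $H=\ln|\det(A|_X)|>0$. Choose an integer $w>2\epsilon/H$.

Cut $\{0,\dots,T\}$ into consecutive blocks of length $w$, the last possibly shorter. At the start of each block, place $\lceil\max\|y_1-y_2\|_1/(mh(w))\rceil$ onsets, where the maximum is over that block. This gives
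$$D_T\le\frac Tw+1+\frac1{mh(w)}\sum_{k=0}^T\|y_1(k)-y_2(k)\|_1.$$
Under either form of consensus, the last sum is $o(T)$ in probability. Hence $\mathbb P_\xi\{D_T\le2T/w,\ e(T)\le1\}\to1$ for every $\xi$. By Lemma 1, the integral of this probability over $X$ is at most $ce^{(2\epsilon/w-H)T}\to0$. This contradicts Fatou's lemma. ∎

### C. Convergence rate

**Theorem 2.** Let Assumption 2 hold and $\rho(A)=1$. For every $\epsilon$-private protocol and almost every initial state,
$$\limsup_{k\to\infty}\frac{e(k)}{r(k)}>0\quad\text{almost surely.}$$

*Proof.* Define real times $T_j$ by $S(T_j)=S(0)+j\epsilon/\nu$. Convexity of $\Phi$ gives
$$T_{j+1}-T_j=\frac\nu\epsilon\big[\Phi(S(T_{j+1}))-\Phi(S(T_j))\big]\le W(S(T_{j+1})).$$
Every integer $k\in[T_j,T_{j+1})$ therefore satisfies $0\le k-\lceil T_j\rceil<W(S(T_{j+1}))$. Since $h$ is nonincreasing,
$$mh(k-\lceil T_j\rceil)\ge r(T_{j+1})\ge e^{-\epsilon/\nu}r(k).$$
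Thus the onsets $\lceil T_j\rceil$ cover the sequence $e^{-\epsilon/\nu}r(k)$. At most $1+\nu(S(T)-S(0))/\epsilon$ of them are needed up to time $T$.

On the event $e(k)=o(r(k))$, these onsets satisfy (3) at all but finitely many times. Finitely many extra onsets cover the remaining times. Hence $D_T\le\nu S(T)/\epsilon+O(1)$ and $e(T)e^{S(T)}\to0$. Lemma 2, with $J_T=\nu S(T)/\epsilon$, shows that this event has probability zero. ∎

### D. Linear observers with Laplace noise

Call a protocol *log-concave* if $\ln\mathcal L_T(\theta\,\|\,y)$ is concave in $y$ for all $T$ and $\theta$. This holds when each message is an affine function of the outputs plus Laplace noise. The coefficients and noise scales may depend arbitrarily on time and on earlier messages. Both protocols of [1] have this form.

**Theorem 3.** Let Assumption 2 hold and $\rho(A)=1$. For every log-concave $\epsilon$-private protocol and almost every initial state, $\sum_ke(k)=\infty$ almost surely.

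*Proof.* Any two output sequences on a finite horizon are joined by a chain of adjacent ones. So for fixed $\theta$, the likelihood is either identically zero or everywhere positive.

In the second case, let $y+\Delta$ be adjacent to $y$. The function $t\mapsto\ln\mathcal L_T(\theta\,\|\,y+t\Delta)$ is concave on $\mathbb R$ and changes by at most $\epsilon$ over every unit interval. It is therefore $\epsilon$-Lipschitz.

Changing one sample at a time, we obtain (5) whenever
$$D_T':=\frac1{mh(0)}\sum_{k\le T}\|y_1(k)-y_2(k)\|_1\le J.$$
Lemmas 1 and 2 thus hold with $D_T'$ in place of $D_T$. If $\sum_k e(k)<\infty$, then $D_T'$ is bounded and $e(T)\to0$. Apply Lemma 2 with $J_T=0$. ∎

**Remark 3.** If the inputs are functions of the messages alone, then for fixed $\theta$ the difference $x_1(k)-x_2(k)$ equals $A^k\xi$ plus a constant. All results of this section then hold with $\|x_1(k)-x_2(k)\|$ in place of $e(k)$. For such protocols, the same limits apply to plain agreement.

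## IV. Differentially Private Consensus Based on the Voting Observer

Let Assumptions 1 and 2 hold, and let $\rho(A)=1$. Denote by $\xi_i$ the component of $x_i(0)$ in $X_c$. Each agent computes
$$f_i(k+1)=Af_i(k)+Bu_i(k),\quad f_i(0)=0,\qquad \tilde y_i(k)=y_i(k)-Cf_i(k).$$
Along (1), $\tilde y_i(k)=CA^kx_i(0)$, whatever the inputs. The observer forms many estimates of $\xi_i$, called votes, and privately releases information on which they agree. We omit the index $i$ when discussing one observer.

**Lemma 3.** There are coordinates on $X_c$ and integers $d_1,\dots,d_\nu\in[0,n-1]$ with the following properties.

1. For $z\in X_c$, $\|A^kz\|\le c|z|_k$, where $|z|_k:=\max_a(k+1)^{d_a}|z_a|$.
2. For integers $k\ge0$ and $\tau\ge1$, there is a linear function $F_{k,\tau}$ of the samples $\tilde y(t)$, $k\le t<k+2n\tau$, that equals $\xi$ along (1). For arbitrary data,
$$|(F_{k,\tau}\tilde y)_a|\le c\,\tau^{-d_a}(1+k/\tau)^n\max_{k\le t<k+2n\tau}\|\tilde y(t)\|_1.$$

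The constants depend only on $A$ and $C$.

*Proof.* Use the multiplicative Jordan decomposition $A|_{X_c}=Re^{\mathcal N}$. Here $R$ and $\mathcal N$ are real and commute, $\mathcal N$ is nilpotent, and the powers $R^t$, $t\in\mathbb Z$, are bounded. Choose a Jordan basis for $\mathcal N$. Let $d_a$ be the position of coordinate $a$ in its chain, with position zero for the eigenvector. Expanding $e^{k\mathcal N}$ proves the first claim.

By detectability, the unobservable subspace lies in $X_s$. Hence $A^t\xi$ is a fixed linear function of $\tilde y(t),\dots,\tilde y(t+n-1)$. Multiplying by $R^{-t}$ gives $e^{t\mathcal N}\xi$. In each chain, the first coordinate of this vector is the polynomial $\sum_a\xi_at^{d_a}/d_a!$, summed over that chain.

Recover its coefficients by interpolation at $t=k+j\tau$, $0\le j<n$. The Lagrange polynomials are
$$\prod_{j'\ne j}\frac{t/\tau-k/\tau-j'}{j-j'},$$
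and their coefficients of $t^d$ are at most $c\tau^{-d}(1+k/\tau)^n$ in modulus. ∎

### A. Consensus

Suppose that Agent $i$ has an estimate $\hat\xi_i(k)\in X_c$ computed from its messages before time $k$, with $\hat\xi_i(0)=0$. Choose $K$ with $\rho(A-BK)<1$, and put $P=I-L_G/N$. Each agent also broadcasts $v_i(k)$ and runs
$$\begin{aligned}v_i(k+1)&=\sum_jP_{ij}v_j(k)+\hat\xi_i(k+1)-\hat\xi_i(k),\qquad v_i(0)=0,\\ u_i(k)&=-K\big[f_i(k)+A^k(\hat\xi_i(k)-v_i(k))\big].\end{aligned} \tag{6}$$
These quantities are functions of earlier messages, so they contribute no factor to the likelihood.

**Lemma 4.** Let $\phi(k)=\max_i|\hat\xi_i(k)-\xi_i|_k$. Under (6), there is $\varrho<1$ such that
$$e(k)\le c\sum_{t=0}^k\varrho^{k-t}\phi(t)+c\varrho^k\max_i\|x_i(0)\|. \tag{7}$$
Consequently, for any $\kappa>0$, a bound $\phi(k)\le c\,r(k)^\kappa$ for all $k$, pathwise or in $L^2$, implies $e(k)=O(r(k)^\kappa)$ in the same sense.

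*Proof.* Let $\bar\xi$ be the average of the $\xi_i$, and set $\psi_i=(\hat\xi_i-\xi_i)-(v_i-\bar\xi)$. Then $\sum_i\psi_i=0$, and in stacked form
$$\psi(k+1)=P\psi(k)+(I-P)(\hat\xi(k)-\xi).$$
The matrix $P$ is a strict contraction on vectors with zero sum. Also, $|z|_k\le(k-t+1)^n|z|_t$ for $t\le k$. Hence $|\psi_i(k)|_k$ obeys a bound of the form (7).

The error $\varepsilon_i(k)=x_i(k)-A^k\bar x(0)$ satisfies
$$\varepsilon_i(k+1)=(A-BK)\varepsilon_i(k)-BKA^k(\psi_i(k)-z_i),$$
where $z_i$ is the component of $x_i(0)-\bar x(0)$ in $X_s$. Lemma 3 now gives (7), after increasing $\varrho$. The last claim follows because $r(k+1)/r(k)\to1$ by (2). ∎

**Remark 4 (Separation principle).** Suppose instead that $A-\lambda BK$ is Schur stable for every nonzero eigenvalue $\lambda$ of $L_G$. The usual law $u_i=K\sum_ja_{ij}(\hat x_j-\hat x_i)$, with $\hat x_i=f_i+A^k\hat\xi_i$, then also satisfies (7). Indeed, the inputs sum to zero, and the disagreement is a stable system driven by $x_i-\hat x_i$. In both designs, the observer below is independent of $K$ and of the graph.

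### B. Differential privacy

**Stages.** The observer works in stages $l\ge l_0$, where $l_0$ is a sufficiently large constant independent of the initial states. Two schedules will be used. Each specifies an increasing sequence $\sigma_l$ and positive integers $M_l$, with $\sigma_l\ge l$ and $M_l\le\sigma_l^2$ for large $l$.

Let $\bar h$ be the piecewise linear interpolation of $mh$ on $[0,\infty)$. Define $w_l$ and $s_l$ by
$$\bar h(w_l)=e^{-s_l},\qquad s_l+\ln w_l=\sigma_l. \tag{8}$$
They exist because $w/\bar h(w)$ increases continuously from zero to infinity. Both sequences are nondecreasing and unbounded. With $\beta_0=\beta/(2+\beta)$, Assumption 2 gives, for large $l$,
$$s_l\ge\beta_0\sigma_l,\qquad W(s_l)\ge w_l,\qquad (s_l-s_{l-1})+\ln\frac{w_l}{w_{l-1}}=\sigma_l-\sigma_{l-1}. \tag{9}$$

Put
$$\tau_l=\lceil w_l/\sigma_l\rceil,\qquad \bar w_l=\lceil w_l\rceil+2n\tau_l,\qquad \mu_{l,a}=e^{-s_l}w_l^{-d_a}.$$
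Then $\bar w_l/w_l\to1$. Stage $l$ occupies $[t_l,t_{l+1})$, where $t_{l_0}=0$ and $t_{l+1}=t_l+(M_l+2)\bar w_l$. For large $l_0$,
$$t_{l+1}\le4\sigma_l^3w_l. \tag{10}$$
The stage forms the $M_l\bar w_l$ votes
$$\zeta(k)=F_{k,\tau_l}\tilde y,\qquad t_l+\bar w_l\le k<t_{l+1}-\bar w_l.$$
They use only samples within the stage. The first $\bar w_l$ samples are skipped, so that earlier deviations have time to decay. Along (1), every vote equals $\xi$.

**Lemma 5.** Fix the inputs, and let $y,y'$ be adjacent with onset $k_0$ in stage $l^*$. The votes of stages $l<l^*$ coincide. Apart from at most $\bar w_{l^*}$ votes in stage $l^*$, every vote of every stage $l\ge l^*$ satisfies
$$|\zeta_a(k)-\zeta'_a(k)|\le c\,\sigma_l^{5n}\mu_{l,a},$$
where $c$ depends only on $A$ and $C$.

*Proof.* Since the inputs are fixed, $\tilde y-\tilde y'=y-y'$. This difference vanishes before $k_0$ and is at most $e^{-s_l}$ outside $[k_0,k_0+w_l)$. At most $\bar w_l$ votes of stage $l$ use a sample in that interval, and none does if $k_0<t_l$. For the other votes, apply Lemma 3 with $\tau_l\ge w_l/\sigma_l$ and $k/\tau_l\le4\sigma_l^4$. ∎

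The usual exponential mechanism loses a factor of two in the budget through its normalization. That loss would change the convergence exponent. The next rule avoids it by allowing an empty message $\perp$.

**Lemma 6.** Let $\mathcal Z$ be a set of $Q$ labels. Let $0<p\le1/2$, $\eta>0$ and $\eta M\ge\ln Q+10\ln(1/p)$. Given tallies $V_z\ge0$ with $\sum_zV_z\le M$, output $z$ with probability $(1-p)g(V_z)$, where
$$g(v)=\frac{e^{\eta v}}{e^{\eta v}+pe^{\eta M}},$$
and output $\perp$ otherwise. This is a probability distribution, and:

1. If $V_z=M$, the output is $z$ with probability at least $1-2p$.
2. Replacing $V$ by other such tallies $V'$ changes the logarithm of each output probability by at most $\eta\|V-V'\|_\infty+2p$.

*Proof.* Let $z^*$ maximize $V_z$. Every other label has $V_z\le M/2$, so convexity gives $e^{\eta V_z}\le1+(2V_z/M)e^{\eta M/2}$. Hence
$$\sum_{z\ne z^*}g(V_z)\le p^{-1}\big(Qe^{-\eta M}+2e^{-\eta M/2}\big)\le p^9+2p^4\le p^2.$$
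Put $G(v)=p+(1-p)(1-g(v))\ge p$. The mass left for $\perp$ lies between $(1-p)G(V_{z^*})$ and $G(V_{z^*})$, so it is positive.

Since $g'=\eta g(1-g)$, both $\ln g$ and $\ln G$ are $\eta$-Lipschitz. The largest tally changes by at most $\|V-V'\|_\infty$, and $-\ln(1-p)\le2p$. This proves the second claim. The first follows from $(1-p)g(M)=(1-p)/(1+p)$. ∎

**The voting observer.** Take $\sigma_l=l^2$. At time zero, the agent broadcasts independent shifts $U_1,\dots,U_\nu$, uniform on $[0,1/2]$. A vector $\zeta$ is encoded by
$$\gamma_a(\zeta)=U_a+\frac14+\frac{\arctan\zeta_a}{2\pi}\in(0,1).$$
Let $b_{l,a}=\lfloor\log_2(1/\mu_{l,a})\rfloor-l$, which exceeds $l$ for large $l$. Stage $l$ proceeds as follows.

1. The *label* of a vote $\zeta$ lists, for each $a$, the binary digits of $\gamma_a(\zeta)$ in positions $j\le\sqrt l$ and $b_{l-1,a}<j\le b_{l,a}$. Let $Q_l$ be the number of such digit lists.
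2. The *weight* of the vote is
$$\min\Big\{1,\ l^2\min_a\operatorname{dist}\big(2^{b_{l,a}}\gamma_a(\zeta),\mathbb Z\big)\Big\}.$$
3. The tally $V_z$ is the total weight of the votes with label $z$, divided by $\bar w_l$.
4. At time $t_{l+1}-1$, the agent broadcasts the output of Lemma 6 with
$$p=l^{-2},\qquad \eta=\epsilon_l:=\epsilon-3/l,\qquad M=M_l:=\lceil(\ln Q_l+20\ln l)/\epsilon_l\rceil.$$

The estimate $\hat\gamma_a$ uses the most recently released value of each digit, and zero for digits never released. Set $\hat\xi_a=\gamma_a^{-1}(\hat\gamma_a)$ if this is defined, and zero otherwise. Before the first release, $\hat\xi=0$. The leading digits are repeated so that early errors are eventually corrected.

With $d=\sum_ad_a$, the definition of $b_{l,a}$ gives
$$\ln Q_l\le\nu(s_l-s_{l-1})+d\ln\frac{w_l}{w_{l-1}}+\nu\sqrt l. \tag{11}$$
In particular, $M_l=O(l)$.

**Theorem 4.** Let Assumptions 1 and 2 hold and $\rho(A)=1$. For sufficiently large $l_0$, the voting observer with controller (6) is $\epsilon$-private.

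*Proof.* Fix a transcript. This fixes all shifts and inputs, so only the releases of Agent $i_0$ affect the likelihood ratio.

The contribution of a vote to a given label is $l^2$-Lipschitz, in the maximum norm, as a function of $(2^{b_{l,a}}\gamma_a)_a$. This is because the label is constant on each unit cell and the weight vanishes on cell boundaries. Since $2^{b_{l,a}}\mu_{l,a}\le2^{-l}$, Lemma 5 gives, in stage $l\ge l^*$,
$$\|V-V'\|_\infty\le\mathbf 1_{\{l=l^*\}}+cM_l\,l^{10n+2}2^{-l}.$$
Earlier stages have identical tallies. By Lemma 6, the logarithm of the likelihood ratio is at most
$$\epsilon-\frac3{l^*}+\sum_{l\ge l^*}\Big(\frac2{l^2}+c\,l^{10n+3}2^{-l}\Big).$$
The sum is $(2+o(1))/l^*$ as $l^*\to\infty$. For large $l_0$, the total is at most $\epsilon$ for every $l^*\ge l_0$. ∎

### C. Differentially private consensus at the optimal rate

**Theorem 5 (Water-filling law).** Let Assumptions 1 and 2 hold, $\rho(A)=1$ and $\epsilon>0$. The $\epsilon$-private protocol of Theorem 4 satisfies, for every initial state,
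$$\liminf_{k\to\infty}\frac{\ln e(k)}{\ln r(k)}\ge1\quad\text{almost surely.}$$
For every $\epsilon$-private protocol and almost every initial state, this lower limit is at most one almost surely.

*Proof.* The last statement follows from Theorem 2. We prove the first in two steps.

*Step 1: accuracy after each stage.* Each $\gamma_a(\xi)$ has density at most $2$ on $(0,1)$. Hence the common vote $\xi$ has weight one in stage $l$, except with probability at most $4\nu l^{-2}$. When its weight is one, its label has tally $M_l$. By Lemma 6 and the Borel–Cantelli lemma, there is almost surely an $l_1$ after which every stage releases the true label.

Let $l$ be so large that $\sqrt l\ge\max_ab_{l_1,a}$. Stage $l$ releases the digits in positions up to $b_{l_1,a}$. Stages $l_1+1,\dots,l$ release all positions in $(b_{l_1,a},b_{l,a}]$. Therefore
$$|\hat\gamma_a-\gamma_a(\xi)|\le2^{-b_{l,a}}\le2^{l+1}\mu_{l,a}.$$
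This estimate is used for $t_{l+1}\le k<t_{l+2}$. For these times, (9) and (10) give $(k+1)/w_l\le e^{O(l)}$. Since $\gamma_a^{-1}$ is Lipschitz near $\gamma_a(\xi)$,
$$|\hat\xi(k)-\xi|_k\le c\,2^le^{-s_l}\max_a\Big(\frac{k+1}{w_l}\Big)^{d_a}\le e^{-(1-o(1))s_l}. \tag{12}$$
The last inequality uses $s_l\ge\beta_0l^2$.

*Step 2: duration of the stages.* All sums below run over $l_0\le l\le L$. By (11), $\epsilon_l\to\epsilon$ and $\bar w_l/w_l\to1$,
$$\frac\epsilon\nu t_{L+1}\le\sum w_l(s_l-s_{l-1})+c\,d\sum w_l\ln\frac{w_l}{w_{l-1}}+cL^{3/2}w_L+o(s_Lw_L).$$
Since $W(s_{l-1})\ge w_{l-1}$ and $s_l-s_{l-1}\le2L$, the first sum is at most
$$\sum w_{l-1}(s_l-s_{l-1})+2L\sum(w_l-w_{l-1})\le\Phi(s_L)+2Lw_L.$$
The inequality $x\ln x\le(x-1)(1+\ln x)$ for $x\ge1$ bounds the second sum by $(1+2L)w_L$. As $s_L\ge\beta_0L^2$, we obtain
$$\Phi(S(t_{L+1}))=\frac\epsilon\nu t_{L+1}\le\Phi(s_L)+o(s_Lw_L).$$

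Convexity and (9) give
$$\Phi(s_L+x)\ge\Phi(s_L)+xw_L,\qquad x\ge0. \tag{13}$$
Hence $S(t_{L+1})\le(1+o(1))s_L$. Since $s_{l+1}/s_l\to1$, it follows that $S(k)\le(1+o(1))s_l$ for $k<t_{l+2}$.

By (12), almost surely $\phi(k)=O(r(k)^\kappa)$ for every $\kappa\in(0,1)$. Lemma 4 gives the same bounds for $e(k)$. ∎

**Corollary 1.** Under Assumption 1 with $\rho(A)=1$, the optimal almost sure error, in the sense of Theorem 5, is $e^{-(1+o(1))S(k)}$ with the following exponents.

| Profile $h(k)$ | Leading term of $S(k)$ |
|---|---|
| $\alpha^k$, $0<\alpha<1$ | $\sqrt{2\epsilon k\ln(1/\alpha)/\nu}$ |
| $\exp(-ak^q)$, $a,q>0$ | $a^{1/(1+q)}\big((1+q)\epsilon k/(q\nu)\big)^{q/(1+q)}$ |
| $(k+1)^{-\beta}$, $\beta>0$ | $\beta\ln k$ |

*Proof.* In the second case, $W(s)\sim(s/a)^{1/q}$, so $\Phi(s)\sim\frac q{1+q}a^{-1/q}s^{1+1/q}$. The first case is $q=1$ and $a=\ln(1/\alpha)$. In the third, $\Phi(s)\sim\beta(me^s)^{1/\beta}$. Solve $\Phi(S)=\epsilon k/\nu$. ∎

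**Remark 5.** The guarantee also holds with the plants in the loop. The inputs depend only on the transcript, so adding a protected deviation to one measured output changes the closed-loop law of the transcript by a factor of at most $e^\epsilon$. The null sets are unchanged. Thus the rate in Theorem 5 persists when any finite number of protected deviations are added to the measurements.

### D. Mean square consensus and feasibility

Mean square convergence requires control of rare decoding errors. This is obtained with longer stages, each of which releases a complete estimate.

**Theorem 6.** Let Assumptions 1 and 2 hold, $\rho(A)=1$ and $\epsilon>0$. There are $\kappa>0$ and an $\epsilon$-private protocol that achieves almost sure average consensus and satisfies $E\,e(k)^2=O(r(k)^\kappa)$ for every initial state. No $\epsilon$-private protocol satisfies this bound for every initial state with $\kappa=2+2/\beta$.

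*Proof.* Put $\omega=\beta_0/(8n)$, $\sigma_l=(1+\omega)^l$ and $\lambda_{l,a}=e^{s_l/2}\mu_{l,a}$. Let $\mathcal Z_l$ be the grid of points with $z_a\in\lambda_{l,a}\mathbb Z$ and $|z_a|\le l$. Take
$$M_l=\lceil8(\ln|\mathcal Z_l|+7n\sigma_l)/\epsilon\rceil=O(\sigma_l).$$
At the end of stage $l$, release $\hat\xi=z\in\mathcal Z_l$ with probability proportional to $e^{\epsilon V_z/4}$, where
$$V_z=\frac1{\bar w_l}\sum_{\text{votes }\zeta}\Big[1-\max_a\frac{|\zeta_a-z_a|}{\lambda_{l,a}}\Big]^+.$$
Use controller (6).

*Privacy.* Each release costs at most $(\epsilon/2)\|V-V'\|_\infty$. By Lemma 5, these norms sum to at most $1+c\sum_{l\ge l_0}M_l\sigma_l^{5n}e^{-s_l/2}$. This is at most $2$ for large $l_0$.

*Accuracy.* For large $l$, the grid point nearest to $\xi$ has tally at least $M_l/2$. A point with zero tally is therefore chosen with probability at most $|\mathcal Z_l|e^{-\epsilon M_l/8}\le e^{-7n\sigma_l}$.

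For large $l$ and $t_{l+1}\le k<t_{l+2}$, (9) and (10) give $k+1\le e^{2\omega\sigma_l}w_l\le e^{2\sigma_l}$. If the chosen tally is positive, then
$$|\hat\xi(k)-\xi|_k\le e^{-s_l/2+2n\omega\sigma_l}\le e^{-\beta_0\sigma_l/4}.$$
In every case, this error is at most $(l+\|\xi\|_\infty)e^{2n\sigma_l}\le e^{3n\sigma_l}$. Its second moment is thus $O(e^{-\beta_0\sigma_l/2})$.

Summing a geometric series gives $t_{l+2}=O(\sigma_{l+1}w_{l+1})$, so (13) gives $S(k)=O(\sigma_l)$. Lemma 4 now yields the mean square bound. The failure probabilities are summable, so it also yields almost sure convergence.

*Converse.* If $\kappa=2+2/\beta$, then (2) gives $\sum_kE\,e(k)^2/r(k)^2<\infty$, summed over large $k$. Hence $e(k)=o(r(k))$ almost surely, contrary to Theorem 2. ∎

**Theorem 7.** Under Assumptions 1 and 2, for every $\epsilon>0$ the following are equivalent:

1. Some $\epsilon$-private protocol achieves almost sure average consensus.
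2. Some $\epsilon$-private protocol achieves mean square average consensus.
3. $\rho(A)\le1$.

When they hold, one protocol achieves both forms of consensus.

*Proof.* Theorem 1 excludes $\rho(A)>1$, and Theorem 6 covers $\rho(A)=1$. If $\rho(A)<1$, use zero inputs and send no messages. ∎

The last result shows how far the decay condition in Assumption 2 is needed.

**Corollary 2.** Let Assumption 1 hold, $\rho(A)=1$ and $\epsilon>0$. Assume only that $h$ is positive and nonincreasing.

1. If $\sup_k\|A^k\|<\infty$, then $\epsilon$-private almost sure average consensus is attainable if and only if $h(k)\to0$. In that case, the optimal exponent is as in Theorem 5.
2. If $\sup_k\|A^k\|=\infty$ and $\liminf_kh(k)\ln k>0$, it is not attainable.

*Proof.* If $h(k)\not\to0$, bounded disagreement gives bounded $D_T$. Lemma 2 with $J_T=0$ then excludes consensus.

Suppose that $h(k)\to0$ and the powers of $A$ are bounded, so that every $d_a=0$. Replace (8) by $\bar h(w_l)=e^{-s_l}$ with $s_l=\sigma_l=l^2$. In the proofs of Theorems 4 and 5, the bound on $w_l/w_{l-1}$ was needed only in terms with a factor $d$ or an exponent $d_a$. Those proofs therefore remain valid. The proof of Theorem 2 needs no change.

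In the second case, $A$ has a nontrivial Jordan block on $X_c$, so $\|A^T|_{X_c}\|\ge cT$ for large $T$. For fixed $R$, the set $\{z\in X_c:\|z\|,\|A^Tz\|\le2NR\}$ has volume $O(1/T)$.

If $e(k)\to0$, repeated onsets at zero give $D_T=O(1)+o(1/h(T))=o(\ln T)$. Lemma 1, with $J=(\ln T)/(2\epsilon)$ and all $\delta_k=R$, bounds the integral in (4) by $O(T^{-1/2})$. Apply Fatou's lemma and let $R\to\infty$. For almost every initial state, convergence has probability zero. ∎

## V. Examples

**Example 1 (Double integrators).** Let
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},\qquad h(k)=2^{-k}.$$
Here $\nu=2$. On every connected undirected graph, the optimal almost sure error is $\exp\big(-(1+o(1))\sqrt{\epsilon k\ln2}\big)$. By Theorem 3, no private linear observer with Laplace noise achieves even $O(k^{-1.01})$.

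**Example 2 (Unstable agents).** The simulations in [1] use $A=\operatorname{diag}(1.2,0.5)$ and a geometric profile. By Theorem 1, these agents cannot reach average consensus with any finite budget when the onset is arbitrary. This is consistent with those simulations, which concern agreement and a deviation starting at time zero.

## VI. Concluding Remarks

Under Assumptions 1 and 2, privacy at all times is compatible with exact average consensus precisely when the agents have no exponentially unstable mode. When $\rho(A)=1$, the optimal almost sure exponent is obtained by reverse water-filling on the deviation profile. A voting observer attains it, whereas linear observers with Laplace noise cannot make the error summable.

The exact mean square exponent is not determined here. The constructions are asymptotic, and their constants have not been optimized. Persistent disturbances and approximate differential privacy are outside the scope of the results.
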